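\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A short derivation of the exact and asymptotic distribution of the
Smirnov statistic standardized at its maximizing point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{F22} introduced a goodness-of-fit test in which the maximum of the
empirical process is divided by the standard deviation of the process at the
maximizing point. His main theorem gives the exact null-distribution of this
statistic. It rests on a formula of Gutjahr for the joint distribution of the
maximizing point and its rank. We prove the theorem, including that formula,
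from first principles. The joint density is a product of two volumes, and the
product rule exhibits its antiderivative before either volume has been computed.
The same factorization yields the Maxwell-Boltzmann limit through a comparison
of two sample sizes, without Donsker's theorem, the argmax-functional or the
Brownian bridge.
\end{abstract}

\section{Introduction}

Consider independent real random variables $X_1,\ldots,X_n$ with a common
continuous distribution function $F$, order statistics
$X_{1:n}\le\cdots\le X_{n:n}$ and empirical distribution function $F_n$. The
classical test of the hypothesis $F=F_0$ against the one-sided alternative
$F\ge F_0$, $F\ne F_0$, uses the Smirnov statistic
$$
 M_n=\sup_{x\in\mathbb{R}}\{F_n(x)-F_0(x)\}
    =\max_{1\le i\le n}\Big\{\frac in-F_0(X_{i:n})\Big\}.
$$
Let $R$ be the smallest index at which the maximum is attained, and put
$U_n:=F_0(X_{R:n})$. To gain power in the tails, \citet{F22} proposes the
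statistic
\begin{equation}\label{W}
 W_n^*:=\frac{M_n}{\sqrt{U_n(1-U_n)}}=\frac{R/n-U_n}{\sqrt{U_n(1-U_n)}}.
\end{equation}
His Theorem 2.1 gives the distribution of $W_n^*$ under the hypothesis for every
$n$, and his Theorem 2.2 gives the limit distribution of $\sqrt n\,W_n^*$. Our
aim is a short and self-contained proof of the first theorem. The method also
proves the second. His separate limit theorem for a two-sided statistic is not
treated here.

The pair $(R,U_n)$ was studied by \citet{BP58}, whose calculations involve sums
of Abel type. They found that $U_n$ is uniformly distributed; other proofs are
due to \citet{Dw58} and \citet{K59}. \citet{F22} solves a quadratic inequality
to express the distribution of $W_n^*$ through the probabilities
$\PP(R=k,\,U_n\le z)$, and we keep this step. The substance of the theorem is
the explicit form of these probabilities, which he quotes from
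\citet[p.~53]{G88}. (We know Gutjahr's work only through this quotation.) For
the limit he takes a different route. He shows that the argmax-functional on the
Skorokhod space is measurable, and continuous at almost every path of the
Brownian bridge. He then applies Donsker's theorem and takes the distribution of
the resulting functional of the bridge from \citet{F18}.

Our argument runs as follows. Cutting the sample at the maximizing point, as is
usual in fluctuation theory \citep[Chapter XII]{Fe71}, shows that the density of
$(R,nU_n)$ at $(k,y)$ is a constant multiple of $A_{k-1}(y)B_{n-k}(n-y)$. Here
$A_m$ and $B_m$ are volumes of parts of a simplex, and on the relevant ranges
they satisfy $A_m'=A_{m-1}$ and $B_m'=B_{m-1}$. Therefore
$$
 A_{k-1}(y)B_{n-k}(n-y)=\frac{d}{dy}\sum_{j=k}^nA_j(y)B_{n-j}(n-y),
 \qquad 0<y<k .
$$
The sum on the right, written out, is Gutjahr's formula. So the explicit density
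never has to be integrated, and neither Abel's identity nor the theorem of
Birnbaum and Pyke is needed.

For the limit we use that the factor $A_{k-1}(y)$, the only complicated one,
does not depend on $n$. It cancels from the likelihood ratio between two sample
sizes. The fact that this ratio has expectation one turns, in the limit, into
the Laplace transform of the $\chi^2_3$-distribution.

The two volumes themselves are classical. The formula for $B_m$ is equivalent to
that of \citet{Da45}. The formula for $A_m$ is a line-crossing probability of
the kind found by \citet{BT51}, \citet{Dw59} and \citet{P59}. See
\citet[Section 2]{PS02} for the interpretation as volumes, and \citet{N81} for
the use of such differentiation rules in boundary-crossing problems. Both
formulas take only a few lines, and we include their proofs.

Section 2 contains the two theorems and their proofs. In the appendix we compute
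the volumes and, for use in the limit theorem only, recover the uniform
distribution of $U_n$. The only results used without proof, beyond elementary
calculus and probability, are Stirling's formula and the continuity theorem for
Laplace transforms, again only for the limit.

\section{The exact null-distribution and its limit}

From now on $F=F_0$. Then the $F(X_i)$ are independent and uniform on $(0,1)$.
Hence the vector with components $Y_i:=nF(X_{i:n})$ has the constant density
$c_n:=n!/n^n$ on $\Delta_n(n)$, where
$$
 \Delta_m(y):=\{v\in\mathbb{R}^m:0<v_1<\cdots<v_m<y\},\qquad m\ge1,\ y\ge0 .
$$
The index $R$ is the first maximizer of $i-Y_i$, and $Y_R=nU_n$. Since
$R-Y_R\ge n-Y_n$, we have $0<U_n<R/n$ almost surely.

The simplex $\Delta_m(y)$ has volume $S_m(y):=y^m/m!$. Define
\begin{align*}
 A_m(y)&:=\operatorname{vol}\{v\in\Delta_m(y):v_i<i\text{ for all }i\},\\
 B_m(y)&:=\operatorname{vol}\{v\in\Delta_m(y):v_i>i\text{ for all }i\},
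\end{align*}
and put $A_0=B_0=S_0=1$ and $B_{-1}=S_{-1}=0$. Fixing the last coordinate gives
\begin{equation}\label{rec}
 A_m(y)=\int_0^{y\wedge m}A_{m-1}(v)\,dv,\qquad
 B_m(y)=\int_m^{y\vee m}B_{m-1}(v)\,dv,\qquad m\ge1 .
\end{equation}
We write $[\,\cdot\,]$ for the integer part. Empty sums are zero.

\begin{theorem}[\citealp{F22}, Theorem 2.1]\label{exact}
Let $F=F_0$ and $n\ge 1$. Then $\PP(W_n^*\le x)=0$ for $x\le0$, and
$$
 \PP(W_n^*\le x)=1-\sum_{k=1}^nq_n[s(k/n,x),k]\qquad\text{for }x>0 .
$$
Here
$$
 s(c,x)=\frac{2c+x^2-x\sqrt{4c(1-c)+x^2}}{2(1+x^2)}\in(0,c),\qquad 0<c\le1,
$$
and for $z\in[0,1)$ and $1\le k\le n$, with $y:=nz\wedge k$,
\begin{align*}
 q_n[z,k]={}&\binom{n-1}{k-1}\Big(\frac yn\Big)^k\Big(1-\frac yn\Big)^{n-k}\\
 &-n^{-n}\sum_{i=0}^{[y]-1}\sum_{j=k}^n\binom nj\binom ji
   (n-y)^{n-j-1}(y-i-1)^{j-i}(j-y)(i+1)^{i-1}.
\end{align*}
\end{theorem}

\begin{proof}
\emph{Step 1: the joint distribution.} If $Y_k=y$, then $R=k$ means that
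$$
 y-Y_{k-i}<i\quad(1\le i\le k-1)\qquad\text{and}\qquad
 Y_{k+i}-y\ge i\quad(1\le i\le n-k).
$$
The two groups of distances range over $\Delta_{k-1}(y)$ and
$\Delta_{n-k}(n-y)$, respectively. So by Fubini's theorem, for $0<y<n$,
\begin{equation}\label{dens}
 \PP(R=k,\,Y_R\in dy)=c_nf_k(y)\,dy,\qquad f_k(y):=A_{k-1}(y)B_{n-k}(n-y).
\end{equation}
By (\ref{rec}) and the product rule, with $f_{n+1}=0$,
$$
 \frac{d}{dy}\{A_j(y)B_{n-j}(n-y)\}=f_j(y)-f_{j+1}(y),\qquad 0<y<j\le n .
$$
Sum over $j=k,\ldots,n$. Since $A_j(0)=0$ for $j\ge1$, we obtain
\begin{equation}\label{key}
 \PP(R=k,\,Y_R\le y)=c_n\sum_{j=k}^nA_j(y)B_{n-j}(n-y),\qquad 0\le y\le k .
\end{equation}

\emph{Step 2: substitution.} Take $y=nz\wedge k$, which is less than $n$. As
$Y_R<R$, the left side of (\ref{key}) is $\PP(R=k,\,U_n\le z)$. On the right
side Lemma \ref{vol} gives
\begin{align*}
 A_j(y)&=S_j(y)-\sum_{i=0}^{[y]-1}\frac{(i+1)^{i-1}(y-i-1)^{j-i}}{i!\,(j-i)!},\\
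 B_{n-j}(n-y)&=\frac{(j-y)(n-y)^{n-j-1}}{(n-j)!}.
\end{align*}
The sum over $i$ produces the double sum in $q_n[z,k]$ term by term. The terms
with $S_j(y)$ telescope, as in de Moivre's formula for the mean deviation of the
binomial distribution \citep[see][]{DZ91}. Indeed, multiplying
$\frac{j-y}{n-y}=\frac jn-\frac{y(n-j)}{n(n-y)}$ by $S_j(y)S_{n-j}(n-y)$ gives
$$
 S_j(y)B_{n-j}(n-y)=d_j-d_{j+1},\qquad d_j:=\frac jn\,S_j(y)S_{n-j}(n-y).
$$
Since $d_{n+1}=0$, these terms contribute $c_nd_k$, which is the first term of
$q_n[z,k]$. Thus
\begin{equation}\label{joint}
 \PP(R=k,\,U_n\le z)=q_n[z,k].
\end{equation}

\emph{Step 3: the statistic.} We have $W_n^*>0$ almost surely, which settles the
case $x\le0$. Let $x>0$ and $0<c\le1$. The convex quadratic
$u\mapsto(c-u)^2-x^2u(1-u)$ is positive at $0$ and negative immediately to the
left of $c$. Hence its smaller root $s(c,x)$ lies in $(0,c)$, and for
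$u\in(0,c)$ the quadratic is positive exactly when $u<s(c,x)$. By (\ref{W}),
$$
 \PP(W_n^*>x)=\sum_{k=1}^n\PP\big(R=k,\,U_n<s(k/n,x)\big).
$$
Since $U_n$ has a density by (\ref{dens}), formula (\ref{joint}) completes the
proof.
\end{proof}

The limit distribution also follows from (\ref{dens}). The explicit form of
$A_m$ plays no role in the argument.

\begin{theorem}[\citealp{F22}, Theorem 2.2]\label{limit}
Let $F=F_0$, and let $\Phi$ be the standard normal distribution function. Then,
as $n\to\infty$,
$$
 \PP(\sqrt n\,W_n^*\le x)\to
 2\Phi(x)-1-\sqrt{\frac2\pi}\,x\,e^{-x^2/2},\qquad x\ge0 .
$$
\end{theorem}

\begin{proof}
Write $\psi(j,\mu):=e^{-\mu}\mu^j/j!$ for the Poisson probabilities, with
$\psi(j,\mu):=0$ for $j<0$. For $0<y<k\le n$ put $p_n(k,y):=nc_nf_k(y)$. By
(\ref{B}) in the appendix,
\begin{equation}\label{p}
 p_n(k,y)=e^{-y}(k-y)A_{k-1}(y)\cdot
          \frac{n\,\psi(n-k,n-y)}{(n-y)\,\psi(n,n)} .
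\end{equation}
By Lemma \ref{unif} these numbers sum to one over $k$, the variable $U_n$ is
uniform, and $p_n(\cdot,nt)$ is the conditional distribution of $R$ given
$U_n=t$.

Fix $t\in(0,1)$ and $\theta>1$, and determine $u\in(t,1)$ by
$\theta=u(1-t)/(u-t)$. Put $y:=nt$ and $m:=[nu]$, so that $y<m<n$ for large $n$.
We compare the sample sizes $m$ and $n$ at this same point $y$. By (\ref{p}),
\begin{equation}\label{one}
 \sum_{y<k\le n}\rho_k\,p_n(k,y)=\sum_{y<k\le m}p_m(k,y)=1,
\end{equation}
where
$$
 \rho_k:=\frac{m(n-y)}{n(m-y)}\cdot\frac{\psi(n,n)}{\psi(m,m)}\cdot
         \frac{\psi(m-k,m-y)}{\psi(n-k,n-y)} .
$$
Let $\xi_k:=(k-y)/\sqrt{nt(1-t)}$, the value of $\sqrt n\,W_n^*$ when $R=k$ and
$U_n=t$. By Stirling's formula,
$\psi(j,\mu)\sim(2\pi\mu)^{-1/2}\exp\{-(j-\mu)^2/(2\mu)\}$ as $\mu\to\infty$,
uniformly for bounded $|j-\mu|/\sqrt\mu$. Moreover,
$$
 \frac{m(n-y)}{n(m-y)}\to\theta\qquad\text{and}\qquad
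 nt(1-t)\Big(\frac1{m-y}-\frac1{n-y}\Big)\to\frac{t(1-u)}{u-t}=\theta-1 .
$$
So for every $C>0$, uniformly in those $k$ with $0<\xi_k\le C$,
\begin{equation}\label{rho}
 \rho_k=g(\xi_k)+o(1),\qquad g(\xi):=\theta^{3/2}e^{-(\theta-1)\xi^2/2}.
\end{equation}
The $\rho_k$ are non-increasing in $k$, because they vanish for $k>m$ and
$$
 \frac{\rho_{k+1}}{\rho_k}=\frac{(m-k)(n-y)}{(m-y)(n-k)}\le1,\qquad y<k\le m .
$$
Hence for $\xi_k>C$ both $\rho_k$ and $g(\xi_k)$ lie between $0$ and
$g(C)+o(1)$. Since $g(C)\to0$ as $C\to\infty$, relation (\ref{rho}) holds
uniformly in all $k$ with $y<k\le n$. Now (\ref{one}) gives
$\sum_kg(\xi_k)p_n(k,y)\to1$. With $\theta=1+2\lambda$ this reads
$$
 \EE\big[e^{-\lambda n(W_n^*)^2}\,\big|\,U_n=t\big]\to(1+2\lambda)^{-3/2},
 \qquad \lambda>0,\ 0<t<1 .
$$
Integrate over $t$, using bounded convergence. By the continuity theorem for
Laplace transforms \citep[Section XIII.1]{Fe71}, $n(W_n^*)^2$ converges in
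distribution to $\chi^2_3$. As $W_n^*>0$, it follows that
$$
 \PP(\sqrt n\,W_n^*\le x)\to\sqrt{\frac2\pi}\int_0^xv^2e^{-v^2/2}\,dv ,
$$
and an integration by parts gives the stated form.
\end{proof}

\section*{Appendix}

\begin{lemma}\label{vol}
For every integer $m\ge0$,
\begin{align}
 B_m(y)&=S_m(y)-S_{m-1}(y)=\frac{(y-m)\,y^{m-1}}{m!},
   && y\ge m,\ y>0,\label{B}\\
 A_m(y)&=S_m(y)-\sum_{i=0}^{[y]-1}\frac{(i+1)^{i-1}}{i!}\,S_{m-i}(y-i-1),
   && 0\le y\le m.\label{A}
\end{align}
\end{lemma}

\begin{proof}
Both formulas are trivial for $m=0$. Formula (\ref{B}) follows from (\ref{rec})
by induction, because $S_m'=S_{m-1}$ and, for $m\ge1$, $S_m(m)=S_{m-1}(m)$.

A point of $\Delta_m(y)$ which is not counted in $A_m(y)$ has a first index
$i+1$ with $v_{i+1}\ge i+1$, and $0\le i\le[y]-1$. For given $i$ these points
are described by
$$
 0<v_1<\cdots<v_i,\quad v_l<l\ \ (1\le l\le i),\qquad
 i+1\le v_{i+1}<\cdots<v_m<y .
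$$
They form a product set of volume $A_i(i+1)\,S_{m-i}(y-i-1)$. The reflection
$w_l=i+1-v_{i+1-l}$ shows that $A_i(i+1)=B_i(i+1)$, and this equals
$(i+1)^{i-1}/i!$ by (\ref{B}). Summing over $i$ proves (\ref{A}).
\end{proof}

The next lemma is the uniform law of \citet{BP58}. It is needed only for
Theorem \ref{limit}.

\begin{lemma}\label{unif}
For all $0<y<n$ the functions in (\ref{dens}) satisfy
$$
 c_n\sum_{k=1}^nf_k(y)=c_n\sum_{y<k\le n}f_k(y)=\frac1n .
$$
In particular, $U_n$ is uniformly distributed on $(0,1)$.
\end{lemma}

\begin{proof}
By (\ref{rec}), $f_k(y)=0$ for $k\le y<n$, and $f:=f_1+\cdots+f_n$ is
continuous. Let $k-1<y<k$ with $1\le k\le n$. Then $A_{k-1}'(y)=0$, while
$A_{j-1}'(y)=A_{j-2}(y)$ for $j>k$. The product rule gives
$$
 f'(y)=\sum_{j=k+1}^nA_{j-2}(y)B_{n-j}(n-y)
      -\sum_{j=k}^{n-1}A_{j-1}(y)B_{n-j-1}(n-y)=0 .
$$
So $c_nf$ is constant on $(0,n)$. By (\ref{dens}) it is the density of $Y_R$,
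and therefore it equals $1/n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Birnbaum and Pyke(1958)]{BP58}
Birnbaum, Z. W. and Pyke, R. (1958). On some distributions related to the
statistic $D_n^+$. \emph{Ann. Math. Statist.} \textbf{29}, 179--187.

\bibitem[Birnbaum and Tingey(1951)]{BT51}
Birnbaum, Z. W. and Tingey, F. H. (1951). One-sided confidence contours for
probability distribution functions. \emph{Ann. Math. Statist.} \textbf{22},
592--596.

\bibitem[Daniels(1945)]{Da45}
Daniels, H. E. (1945). The statistical theory of the strength of bundles of
threads. I. \emph{Proc. Roy. Soc. London Ser. A} \textbf{183}, 405--435.

\bibitem[Diaconis and Zabell(1991)]{DZ91}
Diaconis, P. and Zabell, S. (1991). Closed form summation for classical
distributions: variations on a theme of de Moivre. \emph{Statist. Sci.}
\textbf{6}, 284--302.

\bibitem[Dwass(1958)]{Dw58}
Dwass, M. (1958). On several statistics related to empirical distribution
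functions. \emph{Ann. Math. Statist.} \textbf{29}, 188--191.

\bibitem[Dwass(1959)]{Dw59}
Dwass, M. (1959). The distribution of a generalized $D_n^+$ statistic.
\emph{Ann. Math. Statist.} \textbf{30}, 1024--1028.

\bibitem[Feller(1971)]{Fe71}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its
Applications}, Vol. II, 2nd ed. New York: Wiley.

\bibitem[Ferger(2018)]{F18}
Ferger, D. (2018). On the supremum of a Brownian bridge standardized by its
maximizing point with applications to statistics. \emph{Statist. Probab. Lett.}
\textbf{134}, 63--69.

\bibitem[Ferger(2022)]{F22}
Ferger, D. (2022). Exact and asymptotic goodness-of-fit tests based on the
maximum and its location of the empirical process. arXiv:2207.07947.

\bibitem[Gutjahr(1988)]{G88}
Gutjahr (1988). As cited in Ferger (2022), proof of Theorem 2.1.

\bibitem[Kuiper(1959)]{K59}
Kuiper, N. H. (1959). Alternative proof of a theorem of Birnbaum and Pyke.
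\emph{Ann. Math. Statist.} \textbf{30}, 251--252.

\bibitem[Niederhausen(1981)]{N81}
Niederhausen, H. (1981). Sheffer polynomials for computing exact
Kolmogorov-Smirnov and R\'enyi type distributions. \emph{Ann. Statist.}
\textbf{9}, 923--944.

\bibitem[Pitman and Stanley(2002)]{PS02}
Pitman, J. and Stanley, R. P. (2002). A polytope related to empirical
distributions, plane trees, parking functions, and the associahedron.
\emph{Discrete Comput. Geom.} \textbf{27}, 603--634. arXiv:math/9908029.

\bibitem[Pyke(1959)]{P59}
Pyke, R. (1959). The supremum and infimum of the Poisson process.
\emph{Ann. Math. Statist.} \textbf{30}, 568--576.

\end{thebibliography}

\end{document}
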